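\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{The limits of matching and rematching \\ for Nash Social Welfare with submodular valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Li and Vondr\'ak \cite{LV21} for Nash Social Welfare with submodular valuations reserves the items of an optimal matching, divides the other items without looking at the reserved ones, and then gives each agent one reserved item. We prove that with polynomially many value queries, no algorithm of this form has an approximation factor below $3^{1/3}(1-e^{-2/3})^{-2/3}\simeq 2.331$. Giving each agent one reserved item already forces a factor of $\sqrt2\,(\frac{e}{e-1})^{3/4}\simeq 1.995$. Both constants are tight if the unreserved items are small, and on all instances if these items may be assigned fractionally. For integral allocations on arbitrary instances, we give a $2.78$-approximation of the first form.
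\end{abstract}

\section{Introduction}

We study how far one method can go for the following problem.

\paragraph{Nash Social Welfare (NSW).}
The input is a set $\cG$ of $m$ indivisible items and a set $\cA$ of $n$ agents. Agent $i$ has a monotone submodular valuation $v_i:2^{\cG}\to\RR_+$, given by a value oracle. The goal is to choose disjoint bundles $S_1,\ldots,S_n$ maximizing
$$\NSW(S_1,\ldots,S_n)=\Big(\prod_{i\in\cA}v_i(S_i)\Big)^{1/n}.$$
We denote the optimum by $\OPT$.

Garg, Kulkarni and Kulkarni \cite{GKK20} showed that the problem is hard to approximate within a factor below $\frac{e}{e-1}\simeq1.582$. The first constant factor, $380$, is due to Li and Vondr\'ak \cite{LV21}, who built on the work of Garg, Husi\'c and V\'egh on Rado valuations \cite{GHV21}. Li and Vondr\'ak expected that their techniques would not reach a double-digit factor. However, Garg et al.~\cite{GHLVV23} kept the first and last phases of the algorithm, put a local search between them, and obtained $4+\eps$. The same outline gives a constant factor for subadditive valuations with demand queries \cite{DLRV24}. The best published factor for submodular valuations that we know of is $3.56+\eps$ \cite{BFHLZ25}. It comes from a different method, based on a configuration LP.

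\paragraph{Matching and rematching.}
The algorithms of \cite{LV21,GHLVV23} share the following outline.
\begin{enumerate}
\item Find a matching $\tau:\cA\to\cG$ maximizing $\prod_i v_i(\tau(i))$. The items in $\cH=\tau(\cA)$ are \emph{reserved}, and those in $\cG'=\cG\setminus\cH$ are \emph{unreserved}.
\item Choose disjoint bundles $R_1,\ldots,R_n\subseteq\cG'$.
\item Choose a matching $\sigma:\cA\to\cH$ and give $R_i+\sigma(i)$ to agent $i$.
\end{enumerate}
We call any algorithm with this outline, possibly randomized, a \emph{rematching algorithm}. It is \emph{blind} if the input of Step 2 consists only of $\cA$, $\cG'$, and value oracles for the restrictions of the valuations to $\cG'$. Both algorithms above are blind.

Li and Vondr\'ak showed that allocating $\cH$ as a matching can cost a factor of $3^{1/3}\simeq1.442$, and never costs more \cite[Lemma 3]{LV21}. This is less than $\frac{e}{e-1}$. So the earlier results leave the best factor of a rematching algorithm, blind or not, anywhere between $\frac{e}{e-1}$ and $4$. In particular, they do not rule out that a better Step 2 would match the known hardness of the problem.

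\paragraph{Our results and techniques.}
We rule this out. Let
$$\alpha=\frac{e}{e-1},\qquad \rho_1=\sqrt2\,\alpha^{3/4}=1.9948\ldots,\qquad \rho_2=\frac{3^{1/3}}{(1-e^{-2/3})^{2/3}}=2.3313\ldots$$
Our lower bounds hold even if every agent is credited with one extra unreserved item. Let $\nu_i=\max_{j\in\cG'}v_i(j)$, with $\nu_i=0$ if $\cG'=\emptyset$, and let
$$\NSW^+(S_1,\ldots,S_n)=\Big(\prod_{i\in\cA}\big(v_i(S_i)+\nu_i\big)\Big)^{1/n}.$$

\begin{theorem}[Main Result]\label{thm:lower}
For every $\eps\in(0,1)$ there are $n$ and $c>0$ such that the following holds for infinitely many $m$. Every rematching algorithm that makes at most $e^{cm}$ value queries has an instance with $n$ agents and $m$ items on which
$$\E[\NSW]\le\E[\NSW^+]\le\frac{\OPT}{\rho_1-\eps}.$$
For blind rematching algorithms, the same holds with $\rho_2$ in place of $\rho_1$. In these instances, $\nu_i=O_\eps(1/m)\cdot v_i(\cG')$ for every agent $i$.
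\end{theorem}

Most of our work goes into showing that these are the right constants. Let $V_i$ be the multilinear extension of $v_i$. For a fractional allocation $\by$ of $\cG'$ and a matching $\sigma:\cA\to\cH$, the objective of the Matching+Multilinear relaxation of \cite{LV21} is
$$\NSW(\by,\sigma)=\Big(\prod_{i\in\cA}V_i(\by_i+\one_{\sigma(i)})\Big)^{1/n}.$$
The iterated continuous greedy algorithm of \cite{LV21} brings this within a factor $e+1$ of $\OPT$.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there are $\delta>0$ and a randomized polynomial-time rematching algorithm with the following properties. Its Step 2 computes a fractional allocation $\by$ of $\cG'$ and rounds it independently, and
\begin{enumerate}
\item[(i)] $\E[\max_\sigma\NSW(\by,\sigma)]\ge\OPT/(\rho_1+\eps)$ on every instance;
\item[(ii)] $\E[\NSW^+]\ge\OPT/(\rho_1+\eps)$ on every instance;
\item[(iii)] $\E[\NSW]\ge\OPT/(\rho_1+\eps)$ if $\nu_i\le\delta\, v_i(\cG')/(n\log 2n)$ for all $i$.
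\end{enumerate}
There is also a blind algorithm with the same properties for $\rho_2$ in place of $\rho_1$.
\end{theorem}

All six guarantees are optimal in their classes, by Theorem~\ref{thm:lower} and, for (i), Lemma~\ref{lem:round} below. Part (iii) does not restrict the values of the reserved items. When the unreserved items can also be large, we do not determine the exact constants, but we prove the following.

\begin{theorem}\label{thm:general}
For every $\eps>0$ there is a randomized polynomial-time blind rematching algorithm with $\E[\NSW]\ge\OPT/(1+\frac98\alpha+\eps)$ on every instance. Here $1+\frac98\alpha<2.78$.
\end{theorem}

Thus the best worst-case factor that can be obtained by replacing the middle phases of \cite{LV21} with any other blind procedure lies between $2.33$ and $2.78$. Theorem~\ref{thm:lower} is a barrier for these two classes of algorithms. It is not a hardness result for the problem itself.

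The lower bound hides a partition of the items, as in the symmetry gap constructions of \cite{MSV08,Von13}. It combines this with agents who want several reserved items, as in the $3^{1/3}$ example of \cite{LV21}. The upper bounds run multiplicative weights with item prices obtained by averaging a gradient along a ray. With the weight $e^{t-1}$, this average is the non-oblivious gradient of \cite{FW14,ZDCHY22}. The new part is the way each agent chooses and scales the average according to her current share. Theorem~\ref{thm:general} also uses the cycle cancelling of \cite{CKKM24} and the rematching lemma of \cite{GHLVV23}, for which we include proofs.

\section{Preliminaries}

\paragraph{Conventions.}
We assume that $v_i(\emptyset)=0$ and $\OPT>0$. For running times, we assume that the values have been scaled to be integers in $[0,2^L]$, and ``polynomial'' means polynomial in $n$, $m$ and $L$ for fixed $\eps$. Logarithms are natural, $(x)_+=\max\{x,0\}$, and $\log^+x=(\log x)_+$. We often use the tangent bound $\log x\le\log a+x/a-1$.

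\paragraph{Multilinear extension.}
For a set function $v$, we write $V(\bx)$ for the expected value of a set that contains each item $j$ independently with probability $x_j$. If $v$ is monotone and submodular, then $V$ is non-decreasing and concave along nonnegative directions. It is convex along directions $a\one_j-b\one_{j'}$ with $a,b\ge0$ \cite{CCPV11}.

\paragraph{Poisson extension.}
For $\by\in\RR_+^{\cG'}$, let $R(\by)$ contain each $j\in\cG'$ independently with probability $1-e^{-y_j}$. For $K\subseteq\cH$, define
$$P(\by;K)=\E[v(R(\by)\cup K)],\qquad P(\by)=P(\by;\emptyset).$$
By monotonicity, $P(\by;K)\le V(\by+\one_K)$ whenever $\by\in[0,1]^{\cG'}$.

\begin{lemma}\label{lem:basic}
Let $v$ be nonnegative, monotone and submodular, $Y\subseteq\cG'$ and $K\subseteq\cH$.
\begin{enumerate}
\item[(a)] The gradient $\nabla P(\by;K)$ is nonnegative and non-increasing in $\by$. In particular, $t\mapsto P(t\by;K)$ is non-decreasing and concave.
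\item[(b)] $v(Y\cup K)\le P(\by;K)+\nabla P(\by)\cdot\one_Y$.
\item[(c)] $P(\by;K)-P(\by)$ is non-increasing in $\by$, and is at most $\sum_{h\in K}(P(\by;h)-P(\by))$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $R=R(\by)$, we have $\partial_jP(\by;K)=\E[v(R\cup K+j)-v(R\cup K)]$, which gives (a). For (b), take expectations in $v(Y\cup K)\le v(R\cup K)+\sum_{j\in Y}(v(R+j)-v(R))$. For (c), note that $v(R\cup K)-v(R)$ is non-increasing in $R$ and subadditive in $K$.
\end{proof}

\section{Our lower bounds and algorithms}

We first explain where the two constants come from.

\paragraph{Lower bounds.}
Suppose that a $1/k$ fraction of the agents are \emph{rich}: the optimum gives each of them $k$ valuable reserved items. A rematching algorithm loses a factor $k$ on each rich agent. The other agents are \emph{poor} and face a hard welfare instance on $\cG'$, so they lose a factor $\alpha$. The total loss $k^{1/k}\alpha^{1-1/k}$ is largest at $k=4$, where it equals $\rho_1$.

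A blind algorithm also cannot tell who is poor. A poor agent then gets on average only a $q=1-1/k$ fraction of the items she needs, and her loss grows to $1/(1-e^{-q})$. The choice $k=3$ gives $\rho_2$.

\paragraph{Upper bounds.}
We prove, one agent at a time, that an agent with $k$ reserved items in the optimum loses at most $a+\mu k$ on the logarithmic scale, plus a term that is linear in certain item prices. Multiplicative weights makes the sum of the price terms negligible. Since the average of $k$ is at most $1$, the resulting factor is $e^{a+\mu}$.

\subsection{The hard instances}

Fix an integer $k\ge2$ and $\gamma\in(0,\frac12]$ with $1/\gamma$ an integer. Fix a multiple $n$ of $k$ such that
$$d:=(1-1/k)n\ge(2/\gamma)\log(1/\gamma).$$
Let $N$ be a large multiple of $1/\gamma$, and let $\beta=1-1/N$. There are $m=n+dN$ items: a set $\cH$ of size $n$, and a set $\cG'$ that is split uniformly at random into blocks $B_1,\ldots,B_d$ of size $N$. For integers $0\le s\le N$, let
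$$\varphi(s)=\begin{cases}\beta^s& s\le\gamma N,\\ \beta^{\gamma N}\big(1-\frac{s-\gamma N}{N}\big)& s\ge\gamma N.\end{cases}$$
For $S\subseteq\cG'$, define
$$f(S)=\min\Big\{1-\gamma,\ 1-\prod_{\ell=1}^d\varphi(|S\cap B_\ell|)\Big\},\qquad f_0(S)=\min\{1-\gamma,\ 1-\beta^{|S|}\}.$$

\begin{lemma}\label{lem:hide}
The functions $f$ and $f_0$ are monotone and submodular, and both equal $1/N$ on singletons. Every block has $f(B_\ell)=1-\gamma$. For each fixed $S\subseteq\cG'$,
$$\Pr[f(S)\ne f_0(S)]\le d\,e^{-\gamma^2N/2}.$$
\end{lemma}

\begin{proof}
The function $\varphi$ is positive, and its decrements $\varphi(s)-\varphi(s+1)=\beta^{\min\{s,\gamma N\}}/N$ are positive and non-increasing. So the marginal values of $1-\prod_\ell\varphi(|S\cap B_\ell|)$ are nonnegative and non-increasing in $S$. The same is true of $1-\beta^{|S|}$, and truncation preserves both properties. The stated values follow from $\varphi(1)=\beta$ and $\varphi(N)\le\gamma$.

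By Bernoulli's inequality, $\varphi(s)\le\beta^s$. Hence if $|S|\ge N\log(1/\gamma)$, both functions equal $1-\gamma$. Otherwise $\E|S\cap B_\ell|=|S|/d\le\gamma N/2$. Hoeffding's inequality for sampling without replacement gives $\Pr[|S\cap B_\ell|>\gamma N]\le e^{-\gamma^2N/2}$. If none of these $d$ events occurs, then $f(S)=f_0(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $n/k$ rich agents uniformly at random, independently of the blocks. The other $d$ agents are poor. Let
$$v_i(S)=f(S\cap\cG')+\begin{cases}N\,|S\cap\cH|& i\text{ rich},\\ \frac2N\min\{1,|S\cap\cH|\}& i\text{ poor}.\end{cases}$$
These values can be scaled to integers with $O(m\log m)$ bits. Each agent is indifferent among the items of $\cH$ and strictly prefers each of them to every item of $\cG'$. So Step 1 reserves exactly $\cH$. Also $\nu_i=1/N$ and $v_i(\cG')=1-\gamma$. Giving $k$ reserved items to each rich agent and a block to each poor agent shows that
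\begin{equation}\label{eq:opt}
\OPT\ge(kN)^{1/k}(1-\gamma)^{1-1/k}.
\end{equation}

Fix the algorithm's coins and the rich set. Consider the \emph{reference run}, in which $f$ is replaced by $f_0$, and let $R_1^0,\ldots,R_n^0$ be the bundles that it chooses in Step 2. This run does not depend on the blocks. Apply Lemma~\ref{lem:hide} to its queries and to the sets $R_i^0$. Except with probability $(e^{cm}+n)d\,e^{-\gamma^2N/2}$, the true run is identical to the reference run and $f(R_i^0)=f_0(R_i^0)$ for all $i$. For $c=\gamma^2/(4d)$, this probability tends to $0$ as $N\to\infty$.

Suppose that the runs agree in this sense, and let
$$Z=\frac1d\sum_{i\text{ poor}}\big(1-\beta^{|R_i^0|}\big).$$
Every agent receives one reserved item. By the AM-GM inequality over the poor agents,
\begin{equation}\label{eq:alg}
\NSW^+\le(N+2)^{1/k}\,(Z+3/N)^{1-1/k}.
\end{equation}
If the runs do not agree, \eqref{eq:alg} still holds with $1$ in place of $Z$.

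The bundles contain at most $dN$ items in total, so concavity gives $Z\le1-\beta^N$, which tends to $1-1/e$. Comparing \eqref{eq:opt} and \eqref{eq:alg}, we see that some instance in the support has
$$\frac{\OPT}{\E[\NSW^+]}\ge k^{1/k}\big((1-\gamma)\alpha\big)^{1-1/k}-o(1).$$
Taking $k=4$ and $\gamma$ small proves the first claim.

Now let the algorithm be blind. All agents have the same valuation on $\cG'$, so the sets $R_i^0$ are independent of the rich set. Hence
$$\E[Z]=\E\Big[\frac1n\sum_{i\in\cA}\big(1-\beta^{|R_i^0|}\big)\Big]\le1-\beta^{dN/n},$$
which tends to $1-e^{-(1-1/k)}$. The right-hand side of \eqref{eq:alg} is concave in $Z$. So for $k=3$, some instance has ratio at least $(1-\gamma)^{2/3}\rho_2-o(1)$.
\end{proof}

The first bound degrades gradually if agents may receive more reserved items. If each agent gets at most $t$ of them, the same proof with $k=4t$ gives the lower bound $\alpha\,(4/\alpha)^{1/(4t)}$, which exceeds $\alpha$ for every fixed $t$.

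\subsection{From prices to fractional allocations}

From now on $\eps>0$ is small, and we prove the guarantees with $O(\eps)$ in place of $\eps$. We fix an optimal allocation $S_i^*=Y_i\cup K_i$, where $Y_i\subseteq\cG'$ and $K_i\subseteq\cH$.

Let $I$ be either $\cG'$ or $\cG$. A \emph{share} of agent $i$ is a vector $\bx_i\in[0,1]^I$ whose restriction $\by_i$ to $\cG'$ has all coordinates at least $\eps/n$. A \emph{price rule} answers a share with a vector $\bw_i\in[0,W]^I$ such that $\sum_{j\in\cG'}w_{ij}y_{ij}\le2$.

\begin{lemma}\label{lem:regret}
Given a price rule for each agent, we can compute $T=\mathrm{poly}(n,m,W,1/\eps)$ fractional allocations $\bx^1,\ldots,\bx^T$ of $I$, made of shares, whose prices $\bw^1,\ldots,\bw^T$ satisfy
$$\frac1T\sum_{t=1}^T\sum_{i\in\cA}\bw_i^t\cdot(\one_{S_i^*\cap I}-\bx_i^t)\le5\eps n.$$
\end{lemma}

\begin{proof}
For each item $j$, run the multiplicative weights algorithm with the agents as experts and $w_{ij}^t$ as gains. Let $(\xi_{ij}^t)_{i\in\cA}$ be its distribution in round $t$. Put $x_{ij}^t=(1-\eps)\xi_{ij}^t+\eps/n$ for $j\in\cG'$, and $x^t_{ij}=\xi^t_{ij}$ for $j\in I\cap\cH$. For every sequence of gains and every $i$, the standard regret bound (see \cite{AHK12}) states that
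$$\frac1T\sum_t w_{ij}^t\le\frac1T\sum_t\sum_{i'}w_{i'j}^t\xi_{i'j}^t+2W\sqrt{(\log n)/T}.$$
Apply it to the owner of $j$ in the optimum and sum over $j$. For a suitable polynomial $T$, the errors add up to at most $\eps n$. On $\cG'$ we have $\xi_{ij}^t\le(1+2\eps)x_{ij}^t$, so replacing $\xi$ by $x$ costs at most $4\eps n$.
\end{proof}

For every share, concavity of $V_i$ along the diagonal gives
\begin{equation}\label{eq:base}
V_i(\by_i)\ge\frac{\eps}{n}v_i(\cG'),\qquad P_i(\by_i)\ge\frac{\eps}{2n}v_i(\cG').
\end{equation}
In all our rules, the price of an unreserved item is at most an average of partial derivatives of $P_i$, divided by $P_i(\by_i)$. By \eqref{eq:base}, it is at most $2n/\eps$. We first describe the rules in terms of exact expectations, and treat sampling at the end of Section~\ref{sec:informed}.

\subsection{Prices for a blind algorithm}\label{sec:blind}

Let $g(q)=-q\log(1-e^{-q})$. This function is concave on $(0,1]$, because $g''(q)$ has the sign of $q-2(1-e^{-q})$. Its tangent at $q=2/3$ gives
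\begin{equation}\label{eq:tangent}
g(q)\le a_0+a_1q,\qquad a_0=\frac{4/9}{e^{2/3}-1}=0.4689\ldots,\quad a_1=g'(2/3)=0.0169\ldots
\end{equation}
Let $\mu_2=(\log3-a_1)/3=0.3605\ldots$ Then $a_0+a_1+\mu_2=g(2/3)+\frac13\log3=\log\rho_2$.

Consider one agent with $v(\cG')>0$ and share $\by$. For $q\in(0,1]$, define
$$\bw^{(q)}=\frac{q}{P(\by)}\int_0^1e^{q(t-1)}\,\nabla P(t\by)\,dt,\qquad b(q)=\bw^{(q)}\cdot\by.$$
The function $b$ is continuous. Also $b(q)\le q$, since $\int_0^1\nabla P(t\by)\cdot\by\,dt\le P(\by)$.

\paragraph{The price rule.}
If $b(1)\le a_0$, let $q=1$. Otherwise choose $q\in[a_0,1]$ with $b(q)=a_0$, which exists because $b(a_0)\le a_0$. Answer with $\bw=\bw^{(q)}$.

\begin{lemma}\label{lem:blind}
Let $Y\subseteq\cG'$ and $K\subseteq\cH$, and let $M$ be the largest of $P(\by)$ and the values $P(\by;h)$, $h\in K$. Then
$$\log v(Y\cup K)\le\log M+a_0+a_1+\mu_2|K|+\bw\cdot(\one_Y-\by).$$
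\end{lemma}

\begin{proof}
Scale $v$ so that $P(\by)=1$, and write $p(t)=P(t\by)$ and $k=|K|$.

Suppose first that $k=0$. Integration by parts gives $q\int_0^1e^{q(t-1)}p(t)\,dt\le1-b(q)/q$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:poor}
\bw^{(q)}\cdot\one_Y\ge q\int_0^1e^{q(t-1)}\big(v(Y)-p(t)\big)\,dt\ge(1-e^{-q})\,v(Y)-1+\frac{b(q)}q.
\end{equation}
The tangent bound at $1/(1-e^{-q})$ now yields
$$\log v(Y)\le\bw\cdot\one_Y+\frac{g(q)-b(q)}{q}.$$
Either $q=1$ or $b(q)=a_0$. In both cases, \eqref{eq:tangent} shows that the last fraction is at most $a_0+a_1-b(q)$, as required.

Now let $k\ge1$ and $\Delta=\nabla P(\by)\cdot\one_Y$. By Lemma~\ref{lem:basic}(b,c) and $M\ge1$,
$$v(Y\cup K)\le kM+\Delta\le M(k+\Delta).$$
Since $q\ge a_0>\log\alpha=0.4586\ldots$, Lemma~\ref{lem:basic}(a) gives $\bw\cdot\one_Y\ge(1-e^{-q})\Delta\ge\Delta/e$. Also $\bw\cdot\by\le a_0$. So it suffices to show that
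$$\log(k+\Delta)\le a_1+\mu_2k+\Delta/e.$$
For $k\in\{1,2\}$, use $\log x\le x/e$ together with $1/e<0.377<a_1+\mu_2$ and $2/e<0.737<a_1+2\mu_2$. For $k\ge3$, use $\log(k+\Delta)\le\log3+(k+\Delta-3)/3$, together with $\log 3=a_1+3\mu_2$ and $\mu_2>1/3$.
\end{proof}

An agent with $v_i(\cG')=0$ answers with $\bw_i=0$. The lemma still holds for her optimal bundle: we have $K_i\neq\emptyset$ and $v_i(S_i^*)\le|K_i|\,M$, and we just saw that $\log k\le a_1+\mu_2k$ for $k\ge1$.

Apply Lemma~\ref{lem:regret} with $I=\cG'$, and let $\by$ be the allocation of a uniformly random round. This procedure is blind. Let $M_i$ be the quantity in Lemma~\ref{lem:blind} for $K=K_i$. The sets $K_i$ are disjoint, so some matching $\sigma$ has $P_i(\by_i;\sigma(i))\ge M_i$ for all $i$. Summing Lemma~\ref{lem:blind} over the agents and using $\sum_i|K_i|\le n$, we obtain
\begin{equation}\label{eq:blindfrac}
\E\big[\log\max_\sigma\NSW(\by,\sigma)\big]\ge\log\OPT-\log\rho_2-O(\eps).
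\end{equation}

\subsection{Prices that use the reserved items}\label{sec:informed}

Let $\mu_1=\frac14\log(4/\alpha)=0.2319\ldots$, so that $\log\alpha+\mu_1=\log\rho_1$. We have
\begin{equation}\label{eq:logk}
\log k\le\log\alpha+\mu_1k\qquad\text{for all integers }k\ge1.
\end{equation}
Indeed, equality holds at $k=4$, the cases $k=3$ and $k=5$ are checked directly, and the rest follows by concavity.

Now $I=\cG$, so a share $\bx$ includes fractions $x_h$ of the reserved items. Consider one agent with $P(\by)>0$; in this section we allow $v(\emptyset)>0$. Write $F_h=P(\by;h)$. The agent can use only one reserved item, so she keeps the best unit of her fractions. Let $\theta$ be the smallest number that is at least $P(\by)$ and satisfies $\sum_{h:F_h>\theta}x_h\le1$.

\paragraph{The price rule.}
A reserved item $h$ has price $w_h=\log^+(F_h/\theta)$. (Terms of this form appear in the convex program of \cite{FHL26} for additive valuations.) The prices of the unreserved items form a vector $\bu$, chosen by one of two rules:
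\begin{itemize}
\item[(A)] $\bu=\frac1\theta\int_0^1e^{t-1}\nabla P(t\by)\,dt$, which is allowed if $P(2\by)\ge\frac76P(\by)$;
\item[(B)] $\bu=\frac1\theta\nabla P(2\by)$, which is allowed if $P(2\by)\le\frac65P(\by)$.
\end{itemize}

\begin{lemma}\label{lem:informed}
For any $\theta\ge P(\by)$ and any allowed rule, $\bu\cdot\by\le1$. Moreover, for all $Y\subseteq\cG'$ and $K\subseteq\cH$,
$$\log v(Y\cup K)\le\log\theta+\sum_{h\in K}w_h+\log\alpha+\mu_1|K|+\bu\cdot(\one_Y-\by).$$
\end{lemma}

\begin{proof}
Scale $v$ so that $\theta=1$. Write
$$k=|K|,\quad r=P(\by)\le1,\quad X=v(Y\cup K),\quad U=\bu\cdot\one_Y\ge0,\quad \Pi=\prod_{h\in K}\max\{F_h,1\},$$
and let $p(t)=P(t\by)$. We must show that
\begin{equation}\label{eq:goal}
\log(X/\Pi)\le\log\alpha+\mu_1k+U-\bu\cdot\by.
\end{equation}
We have $\sum_{h\in K}(F_h-1)_+\le\Pi-1$. So for $k\ge1$ and any $s\ge0$, Lemma~\ref{lem:basic}(c) gives
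\begin{equation}\label{eq:heads}
P(\by;K)+s\le k-(k-1)r+s+(\Pi-1)\le\Pi\cdot\big(k-(k-1)r+s\big),
\end{equation}
where the second step uses $k-(k-1)r\ge1$.

\medskip\noindent\emph{Rule (B).}
By concavity, $\bu\cdot\by=p'(2)\le p(2)-p(1)\le r/5$. By Lemma~\ref{lem:basic}(b,c),
$$X\le P(2\by;K)+U\le P(\by;K)+r/5+U.$$
If $k\le1$, then $X/\Pi\le1+r/5+U$, and \eqref{eq:goal} follows from $2/5<\log\alpha$. If $k\ge2$, then \eqref{eq:heads} and the tangent bound at $k$ give
$$\log(X/\Pi)\le\log k+\frac{U+r/5-(k-1)r}{k}\le\log k+U-\frac{2r}5,$$
and \eqref{eq:goal} follows from \eqref{eq:logk}.

\medskip\noindent\emph{Rule (A).}
The weight $e^{t-1}$ is increasing and has integral $1/\alpha$, while $p'$ is non-increasing. Chebyshev's integral inequality therefore gives $\bu\cdot\by\le r/\alpha$. By Lemma~\ref{lem:basic}(a), $\nabla P(\by)\cdot\one_Y\le\alpha U$. So for $k\ge1$, Lemma~\ref{lem:basic}(b) and \eqref{eq:heads} give
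$$X/\Pi\le k-(k-1)r+\alpha U.$$
We distinguish four cases.

\emph{Case $k\ge3$.} The tangent bound at $k$ gives $\log(X/\Pi)\le\log k-\frac23r+U$. Now use \eqref{eq:logk} and $\frac23>\frac1\alpha$.

\emph{Case $k=2$.} The tangent bound at $\alpha$ gives $\log(X/\Pi)\le\log\alpha+(2/\alpha-1)+U-r/\alpha$, and $2/\alpha-1<0.27<2\mu_1$.

\emph{Case $k=0$.} By Lemma~\ref{lem:basic}(b),
$$U-\bu\cdot\by\ge\int_0^1e^{t-1}\big(X-p(t)-p'(t)\big)\,dt\ge\frac X\alpha-r\ge\log\frac X\alpha.$$

\emph{Case $k=1$.} Let $K=\{h\}$ and $F(t)=P(t\by;h)$. The condition for rule (A) forces $F$ to keep growing. Indeed, $F(1)\le\Pi$ and $F(2)\ge p(2)\ge\frac76r$, so concavity gives $F'(1)\ge\lambda:=(\frac76r-\Pi)_+$. Hence $F(t)\le\Pi-\lambda(1-t)$ on $[0,1]$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:one}
U\ge\int_0^1e^{t-1}\big(X-F(t)\big)\,dt\ge\frac{X-\Pi}{\alpha}+\Big(1-\frac2e\Big)\lambda.
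\end{equation}
If $\Pi\ge\alpha$, then $\log(X/\Pi)\le(X-\Pi)/\Pi\le U$, and \eqref{eq:goal} follows from $1/\alpha<\log\alpha+\mu_1$.

If $\Pi\le\alpha$, combine \eqref{eq:one} with $\log X\le\log\alpha+X/\alpha-1$. It remains to check that
$$\frac{\Pi+r}{\alpha}-\Big(1-\frac2e\Big)\Big(\frac76r-\Pi\Big)_+-\log\Pi\le1+\mu_1.$$
The left-hand side increases with $r$, so let $r=1$. As a function of $\Pi$, it is then convex on $[1,\frac76]$ and decreasing on $[\frac76,\alpha]$. Its values at $\Pi=1$ and $\Pi=\frac76$ are $1.220\ldots$ and $1.215\ldots$, and both are below $1+\mu_1=1.2319\ldots$
\end{proof}

To ensure that $P_i(\by_i)>0$, we apply the rule to the valuations $v_i+\eta$, where $\eta=\eps^2\,2^{-n(L+3)}/n$. In the next paragraph, $P_i$, $F_{ih}$ and $\theta_i$ refer to these valuations. The prices of reserved items are at most $\log(1+2^L/\eta)$, so Lemma~\ref{lem:regret} needs only polynomially many rounds.

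Consider one round. Set $z_{ih}=x_{ih}$ if $F_{ih}>\theta_i$. If $\theta_i>P_i(\by_i)$, the minimality of $\theta_i$ lets us add values $z_{ih}\le x_{ih}$ on items with $F_{ih}=\theta_i$ until $\sum_hz_{ih}=1$. Set all other $z_{ih}$ to $0$. In either case,
\begin{equation}\label{eq:z}
\sum_hz_{ih}\log F_{ih}+\Big(1-\sum_hz_{ih}\Big)\log P_i(\by_i)=\log\theta_i+\sum_{h\in\cH}w_{ih}x_{ih}.
\end{equation}
The matrix $z$ is a fractional matching, and hence a convex combination of partial matchings. Completing a matching does not hurt any agent. So for some $\sigma$, the sum $\sum_i\log F_{i\sigma(i)}$ is at least the sum of \eqref{eq:z} over the agents. By Lemma~\ref{lem:informed},
$$\sum_i\log F_{i\sigma(i)}\ge n\log\OPT-n\log\rho_1-\sum_i\bw_i\cdot(\one_{S_i^*}-\bx_i).$$
We compute a maximum-weight matching in each round and keep the best pair $(\by,\sigma)$. By Lemma~\ref{lem:regret},
$$\Big(\prod_i\big(V_i(\by_i+\one_{\sigma(i)})+\eta\big)\Big)^{1/n}\ge e^{-O(\eps)}\,\frac{\OPT}{\rho_1}\ge\frac13.$$
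If some $V_i(\by_i+\one_{\sigma(i)})$ were zero, the left-hand side would be below $1/4$. So all these values are positive. Since the valuations are integers and $y_{ij}\ge\eps/n$, each value is at least $\eps/n\ge\eta/\eps$. Removing $\eta$ therefore costs a factor of at most $1+\eps$, and
\begin{equation}\label{eq:informedfrac}
\NSW(\by,\sigma)\ge e^{-O(\eps)}\,\OPT/\rho_1.
\end{equation}

\paragraph{Sampling.}
Each value $P(\by)$, $P(2\by)$ or $P(\by;h)$, and each averaged partial derivative, is the mean of a random variable that we can sample and whose range has length at most $v(\cG')$. By \eqref{eq:base} and Hoeffding's inequality, polynomially many samples estimate all of them within $\zeta P(\by)$, for any inverse polynomial $\zeta$, with probability at least $1-\eps$. We can thus compute all prices within an additive error of $\eps/m$.

In Section~\ref{sec:blind}, the function $b$ is $1$-Lipschitz. So a grid search finds $q\in[a_0,1]$ such that $b(q)\le a_0+\eps$, and either $q=1$ or $b(q)\ge a_0-\eps$. In this section, the conditions for (A) and (B) overlap, so the estimates identify an allowed rule. We define $\theta$, $w_h$ and $z$ from upper estimates of $P(\by)$ and $F_h$. Then $\theta\ge P(\by)$, and \eqref{eq:z} holds exactly for the estimates.

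These changes cost $O(\eps)$ per agent on the logarithmic scale. The event that an estimate fails costs a factor of $1-\eps$ in the expected objective, and we ignore it from now on.

\subsection{Randomized rounding}

As in \cite{LV21}, we give each unreserved item $j$ independently to agent $i$ with probability $y_{ij}$. The first inequality below is the estimate behind the lower tail bound of \cite{CVZ10}.

\begin{lemma}\label{lem:laplace}
Let $f$ be nonnegative, monotone and submodular, with marginal values at most $\nu$, where $\nu>0$. Let $X=f(R)$, where $R$ contains the items independently. Then
$$\E\big[s^{X/\nu}\big]\le e^{-(1-s)\E[X]/\nu}\quad(0<s\le1),\qquad\text{and}\qquad\E\Big[\frac{\E[X]}{X+\nu}\Big]\le1.$$
\end{lemma}

\begin{proof}
Assume that $\nu=1$ and number the items. Let $X_j=f(R\cap[j])$ and $p_j=\Pr[j\in R]$, and let $D_j\in[0,1]$ be the marginal value of $j$ with respect to $R\cap[j-1]$. By convexity, $s^{D_j}\le1-(1-s)D_j$. Both $s^{X_{j-1}}$ and $D_j$ are non-increasing functions of $R$, so Harris's inequality gives
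$$\E[s^{X_j}]\le\E\big[s^{X_{j-1}}(1-(1-s)p_jD_j)\big]\le\E[s^{X_{j-1}}]\;e^{-(1-s)\E[X_j-X_{j-1}]}.$$
Since $s^{X_0}\le e^{-(1-s)X_0}$, the first claim follows by induction. Integrating it over $s\in(0,1)$ gives the second.
\end{proof}

\begin{lemma}\label{lem:round}
Let $R_1,\ldots,R_n$ be obtained by rounding $\by$ independently, and complete them with the matching that maximizes $\NSW^+$. Then for every fixed matching $\sigma$ and every event $\mathcal E$,
$$\E[\one_{\mathcal E}\cdot\NSW^+]\ge\Pr[\mathcal E]^2\cdot\NSW(\by,\sigma).$$
\end{lemma}

\begin{proof}
We may assume that $\NSW(\by,\sigma)>0$. Let
$$Q=\frac1n\sum_i\frac{V_i(\by_i+\one_{\sigma(i)})}{v_i(R_i+\sigma(i))+\nu_i}.$$
A term with $\nu_i=0$ equals $1$, so Lemma~\ref{lem:laplace} gives $\E[Q]\le1$. By AM-GM, $\NSW^+\ge\NSW(\by,\sigma)/Q$. By Cauchy--Schwarz, $\E[\one_{\mathcal E}/Q]\ge\Pr[\mathcal E]^2/\E[Q]$.
\end{proof}

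\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (i) follows from \eqref{eq:informedfrac}, and in the blind case from \eqref{eq:blindfrac} and Jensen's inequality. Part (ii) follows from Lemma~\ref{lem:round} with the sure event.

For (iii), let $\mathcal E$ be the event that $v_i(R_i)\ge\nu_i/\eps$ for all $i$. If $\nu_i>0$, the hypothesis and \eqref{eq:base} give $\E[v_i(R_i)]/\nu_i\ge(\eps/\delta)\log2n$. By Lemma~\ref{lem:laplace} with $s=1/e$ and Markov's inequality,
$$\Pr[v_i(R_i)<\nu_i/\eps]\le e^{1/\eps}\,(2n)^{-\eps/(\alpha\delta)}\le\eps/n,$$
provided that $\delta$ is small enough in terms of $\eps$. Thus $\Pr[\mathcal E]\ge1-\eps$ for every $\by$ that the algorithm can produce. On $\mathcal E$ we have $\NSW\ge\NSW^+/(1+\eps)$, and Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Unreserved items of arbitrary size}

To prove Theorem~\ref{thm:general}, we must do without the extra $\nu_i$. The following rematching lemma of \cite{GHLVV23} replaces it with a floor of $\nu_i$.

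\begin{lemma}\label{lem:rematch}
For any disjoint $R_1,\ldots,R_n\subseteq\cG'$ and any matching $\pi:\cA\to\cH$, there is a matching $\sigma:\cA\to\cH$ with
$$\prod_iv_i(R_i+\sigma(i))\ge\prod_i\max\{v_i(R_i),\,\nu_i,\,v_i(\pi(i))\}.$$
\end{lemma}

\begin{proof}
Partition the agents into $\cA_R,\cA_\nu,\cA_\pi$ according to a term that attains the maximum. From each $i_0\in\cA_\nu$, grow a maximal path $i_0,i_1,\ldots,i_r$ with $i_\ell\in\cA_\pi$ and $\pi(i_\ell)=\tau(i_{\ell-1})$ for $\ell\ge1$. Since $\pi$ and $\tau$ are injective, these paths are finite and disjoint.

For any one path, we could modify $\tau$ by giving $i_0$ her best unreserved item and each later $i_\ell$ the item $\pi(i_\ell)$. The optimality of $\tau$ thus implies
$$\prod_{\ell\ge0}v_{i_\ell}(\tau(i_\ell))\ge\nu_{i_0}\prod_{\ell\ge1}v_{i_\ell}(\pi(i_\ell)).$$
Let $\sigma=\tau$ on all the paths and $\sigma=\pi$ on the rest of $\cA_\pi$. By maximality, no item is used twice. Complete $\sigma$ arbitrarily on $\cA_R$.
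\end{proof}

Let $\cA'=\{i:v_i(\cG')>0\}$, and write $M_i(S)=\max\{v_i(S),\nu_i\}$. We need a rounding under which $1/M_i$ has small expectation. We first find a good distribution for a single agent.

\begin{lemma}\label{lem:local}
For $i\in\cA'$ and $\by_i\in[0,1]^{\cG'}$, there is a random set $S$ with marginals $\by_i$ such that $\E[V_i(\by_i)/M_i(S)]\le9/8$.
\end{lemma}

\begin{proof}
By linear programming duality, it suffices to find, for every $\bp\in\RR^{\cG'}$, a set $S$ with
$$V_i(\by_i)/M_i(S)+\bp\cdot\one_S\le9/8+\bp\cdot\by_i.$$
Start from $\by_i$ and raise every coordinate with $p_j\le0$ to $1$. While two coordinates $j,j'$ are fractional, move along $\one_j/p_j-\one_{j'}/p_{j'}$ or its negative until one of them is integral. The price stays the same, and by convexity one of the two directions does not decrease $V_i$.

At most one fractional coordinate remains, and we round it at random. The resulting set $S$ satisfies $\E[\bp\cdot\one_S]\le\bp\cdot\by_i$ and $\E[M_i(S)]\ge V_i(\by_i)$. The possible values of $M=M_i(S)$ are at least $\nu_i$ and differ by at most $\nu_i$, so they lie in an interval $[a,2a]$. There $M/a+2a/M\le3$, and AM-GM gives $\E[M]\,\E[1/M]\le9/8$. So one of the outcomes is the required set.
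\end{proof}

Distributions chosen separately for the agents need not be compatible. They are compatible when the fractional assignments form a forest.

\begin{lemma}\label{lem:forest}
Let $\by$ be a fractional allocation of $\cG'$ made of shares. There is a blind polynomial-time procedure that fixes a set of at most $\eps n$ exceptional agents and then samples disjoint bundles $R_i$ with the following property. For $i\in\cA'$, the value $\E[V_i(\by_i)/M_i(R_i)]$ is at most $2(1+\eps)$ if $i$ is exceptional, and at most $\frac98(1+\eps)$ otherwise.
\end{lemma}

\begin{proof}
Consider the bipartite graph of pairs $(i,j)$ with $0<y_{ij}<1$. We remove its cycles as in \cite{CKKM24}. If an edge has $\partial_jV_i(\by_i)=0$, set $y_{ij}=0$, which does not change $V_i$. Otherwise take a cycle, and let each agent on it pass some of one item to the next agent. Choose positive rates so that the derivative of $V_i$ vanishes for all agents on the cycle but one. Reverse the direction if necessary, so that the last derivative is nonnegative. Each agent has one rising and one falling coordinate, so each $V_i$ is convex along this line and does not decrease. Move until an edge disappears.

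There are at most $nm$ steps. If we use derivatives estimated within $\zeta v_i(\cG')$ and round coordinates down to multiples of $\zeta$, agent $i$ loses $O(nm\zeta)\,v_i(\cG')$ in total. By \eqref{eq:base}, an inverse polynomial $\zeta$ limits her loss to a factor of $1+\eps$.

The graph is now a forest. Give each item of degree one entirely to its neighbor. Every item still in the forest has degree at least two, so there are at most $2n$ edges. Call an agent exceptional if her degree exceeds $2/\eps$. For a non-exceptional agent in $\cA'$, compute the distribution of Lemma~\ref{lem:local} for her current vector, by a linear program with at most $2^{2/\eps}$ variables. For every other agent, use the product distribution. Since $M_i\ge(v_i+\nu_i)/2$, Lemma~\ref{lem:laplace} gives the bound of $2$ for exceptional agents.

Root each tree at an agent and sample from the top down. The root draws a bundle from her distribution. If an agent $i$ does not take a child item $j$, it goes to at most one child $i'$ of $j$, chosen with probability $y_{i'j}/(1-y_{ij})$. Thus $i'$ receives $j$ with probability exactly $y_{i'j}$. She then draws from her own distribution, conditioned on whether she received $j$. The bundles are disjoint, and each has the prescribed distribution.
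\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:regret} with $I=\cG'$, using the prices $\bw^{(1)}$ of Section~\ref{sec:blind} on $\cA'$ and zero prices elsewhere. For $q=1$, inequality \eqref{eq:poor} reads
$$\frac{v_i(Y_i)}{P_i(\by_i)}\le\alpha\big(1+\bw_i\cdot(\one_{Y_i}-\by_i)\big).$$
Put $s_i=v_i(Y_i)/V_i(\by_i)$ for $i\in\cA'$, and $s_i=0$ otherwise. For the allocation $\by$ of a random round, we get $\E[\frac1n\sum_is_i]\le\alpha+O(\eps)$.

Round $\by$ by Lemma~\ref{lem:forest}, and finish with the matching that maximizes $\NSW$. For the analysis, let $\pi$ be a matching that gives each agent with $K_i\ne\emptyset$ her best item in $K_i$. Then $v_i(S_i^*)\le|K_i|\,v_i(\pi(i))+v_i(Y_i)$. By Lemma~\ref{lem:rematch},
$$\log\frac{\OPT}{\NSW}\le\frac1n\sum_i\log\Big(|K_i|+\frac{v_i(Y_i)}{M_i(R_i)}\Big),$$
where the fraction is read as $0$ for $i\notin\cA'$. Apply Jensen's inequality to each term, conditionally on $\by$, and charge an extra $\log2$ to each exceptional agent. A second application of Jensen's inequality gives
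$$\E\Big[\log\frac{\OPT}{\NSW}\Big]\le\E\Big[\frac1n\sum_i\log\Big(|K_i|+\frac98s_i\Big)\Big]+O(\eps)\le\log\Big(1+\frac98\alpha\Big)+O(\eps).$$
Finally, $\E[\NSW]\ge\exp(\E[\log\NSW])$.
\end{proof}

\section{Conclusion}

We have determined the cost of two design choices in the algorithm of \cite{LV21}, for its relaxation and for instances with small unreserved items. Handing out the reserved items as a matching leads to an optimal factor of $\rho_1$. Dividing the other items blindly raises it to $\rho_2$. An algorithm that approaches $\frac{e}{e-1}$ with polynomially many value queries, if one exists, must be able to give a single agent arbitrarily many reserved items.

For arbitrary instances, the optimal factors of the two classes lie in $[\rho_1,2.78]$ and $[\rho_2,2.78]$, and we leave their exact values open. The obstacle in our proof is Lemma~\ref{lem:rematch}. It protects agents against an unlucky rounding, but it counts only the better of an agent's bundle and her reserved item, whereas Lemmas~\ref{lem:blind} and~\ref{lem:informed} use their joint value. It would also be interesting to find the corresponding constants with demand queries, where our lower bound argument does not apply.

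\end{document}
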